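# A Short Proof of Consistency and Asymptotic Normality for Componentwise Estimators of Multivariate Location and Scatter

Claude

*Autonomous unpublished manuscript*

## Abstract

Componentwise estimation makes the robust fitting of a covariance matrix feasible in large dimensions. Chakraborty, Basu and Ghosh proved consistency and asymptotic normality for such a procedure based on the density power divergence, using nested Taylor expansions. In this note we give a short proof of their theorem for all dimensions at once. Each step of the procedure is run inside a small fixed cube, and a weighted sum of the first-order inequalities at the minimizers gives the existence of a root, strong consistency and the root-$n$ rate together. The proof uses one linearization and no fixed point theorem. As separate complements, we show that one of the five original assumptions is redundant, and that the conclusion holds for the global minimizers when the best fitting parameter is unique.

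## 1 Introduction

Robust estimation of a location vector and a scatter matrix is a basic task of multivariate analysis. The minimum density power divergence (DPD) method of Basu et al. (1998) [1] combines robustness with high efficiency, but it is hard to compute in large dimensions. Chakraborty et al. (2024) [3] therefore proposed the componentwise minimum DPD estimator (CMDPDE), which fits the means and variances first and the correlations afterwards. Their main theorem ([3], Theorem 3) states that it is consistent and asymptotically normal.

The proof in [3] has several layers. Consistency of the marginal estimators is quoted from Basu et al. (2011) [2]. Consistency of a correlation follows from a cubic expansion, each term of which is expanded again in the marginal parameters. Further expansions give bivariate normality, which is then extended to general dimension.

A shorter route is to stack the estimating equations, as in Newey and McFadden (1994) [11], and apply general theory. The stacked system is not a gradient, so the existence of a root needs its own argument. Foutz (1977) [4] used the inverse function theorem to produce roots. Yuan and Jennrich (1998) [14], Jacod and Sørensen (2018) [6] and Kuchibhotla (2018) [8] used contraction mappings. This is the simplest complete route known to us. It controls the sample Jacobian uniformly on a neighbourhood, constructs a fixed point, and then expands at that point. Gauss and Nagler (2024) [5], whose work covers stepwise estimators in growing dimension, use a one-sided inequality close to ours. They obtain a root from a theorem of Brouwer type, and normality from entropy bounds.

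Here we use the fact that each block of the system is a gradient, even though the whole system is not. Minimizing block by block over a cube always produces a point, and one inequality shows that this point is interior and hence a root. The devices involved are known. Error bounds from the first-order inequality at a constrained minimizer appear, for a single objective, in Loh and Wainwright (2015) [10] and Loh (2017) [9]. Weighting the gradients of several objectives to make their Jacobian definite goes back to Rosen (1965) [13]. Their combination has the following advantages here.

- **One inequality:** Existence, strong consistency and the rate all follow from (A.4). The marginal estimators and the bivariate case need no separate treatment.
- **One linearization:** The estimating function is expanded once, to first order, at the best fitting parameter. The sample Jacobian is evaluated only at that point.
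- **Elementary tools:** The only limit theorems used are dominated convergence, the strong law and the central limit theorem. No earlier result on DPD estimators or on roots of estimating equations is needed.

Section 2 recalls the procedure, Section 3 states the results, and Section 4 concludes. The complete proof of the main theorem is Appendix A.1. Appendices A.2 and A.3 prove the two complements and are not used in A.1.

## 2 Model Set-up and the Estimation Procedure

### 2.1 Elliptically Symmetric Distributions

Let $X_1,X_2,\ldots$ be independent observations in $\mathbb R^p$ from a distribution $G$ with density $g$. Write $E$ for expectation under $G$ and $\mathbb P_n$ for the average over the first $n$ observations. Vectors carry the Euclidean norm $|\cdot|$ and matrices the operator norm $\|\cdot\|$.

The model is an elliptical family, which need not contain $G$. Its parameter $\theta$ consists of the *blocks* $\theta_j=(\mu_j,\sigma_j^2)$, $1\le j\le p$, followed by the blocks $\rho_{jk}$, $j<k$. Its univariate and bivariate marginal densities are $f_j$ and $f_{jk}$. Fix $\beta>0$. For $f=f_j$ or $f_{jk}$, define $V=V_j$ or $V_{jk}$ by

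$$V(x,\theta)=\int f^{1+\beta}-\Big(1+\frac1\beta\Big)f^\beta(x,\theta).$$

Let $f$ have location $\mu$ and scatter $\Sigma$, and let $f_*$ be its standardized version. Put $f_*^\beta(z)=\phi(|z|^2)$ and $\kappa=\int f_*^{1+\beta}$. A change of variables gives

$$V=(\det\Sigma)^{-\beta/2}\Big\{\kappa-\Big(1+\frac1\beta\Big)\phi(q)\Big\},\qquad q=(x-\mu)^\top\Sigma^{-1}(x-\mu).\tag{1}$$

In particular, $\int f^{1+\beta}$ is a smooth function of $\theta$.

### 2.2 The Componentwise Minimum DPD Estimator

The procedure of [3] has two stages.

**Stage 1.** For each $j$, minimize $\mathbb P_nV_j$ over $\theta_j$.

**Stage 2.** For each $j<k$, insert the estimates of $\theta_j,\theta_k$ and minimize $\mathbb P_nV_{jk}$ over $\rho_{jk}$.

The best fitting parameter $\theta^g$ is defined by the same two stages with $E$ in place of $\mathbb P_n$. Let $\psi(x,\theta)$ stack the derivatives $\nabla_{\theta_j}V_j$ and $\partial_{\rho_{jk}}V_{jk}$. The estimating equation is

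$$\Psi_n(\theta):=\mathbb P_n\psi(\cdot,\theta)=0.\tag{2}$$

Let $J(x)$ be the Jacobian of $\psi(x,\cdot)$ at $\theta^g$, and put

$$Z_n=\Psi_n(\theta^g),\qquad B=EJ,\qquad \Gamma_0=\operatorname{Var}\psi(X_1,\theta^g).$$

The last two are the matrices $\widetilde B$ and $\widetilde\Gamma_0$ of [3].

## 3 Theoretical Results

### 3.1 Technical Assumptions

For a given pair $j<k$, write $\eta=(\theta_j,\theta_k)$ and $\rho=\rho_{jk}$, and let $\partial_\eta$ be the derivative in any one coordinate of $\eta$. A function of $(x,\theta)$ is *dominated* on a parameter set if its absolute value is bounded there by a $G$-integrable function of $x$. The following are the assumptions of [3], with the bounds required only on $\gamma_0$ and with an unneeded half of Assumption 4 omitted.

**Assumption 1.** For almost every $x$, the densities $f_j$ and $f_{jk}$ are $C^4$ in $\theta$ on an open set $\gamma_0$.

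**Assumption 2.** For each of these densities $f$, both $\int f^{1+\beta}$ and $Ef^\beta$ may be differentiated four times under the integral sign.

**Assumption 3.** The third derivatives of each $V_j$ are dominated on $\gamma_0$.

**Assumption 4.** On $\gamma_0$ we have $|\partial_\eta(f_{jk}^\beta\,\partial_\rho\log f_{jk})|\le N(x,\rho)$, where $N(\cdot,\rho)$ is $G$-integrable for each $\rho$.

**Assumption 5.** On $\gamma_0$ we have $|\partial_\rho^3V_{jk}|\le v_1(x,\eta)$ and $|\partial_\eta\partial_\rho^3V_{jk}|\le v_2(x)$, where $v_2$ and each $v_1(\cdot,\eta)$ are $G$-integrable.

As the statement in [3] presupposes, $\theta^g\in\gamma_0$, the matrix $\Gamma_0$ exists, and $B$ is invertible. The model densities are positive, since Assumption 4 takes their logarithm at every $x$. They form location-scale families, so Assumption 1 makes $f_*$ a $C^4$ function everywhere. Hence $V$ is jointly $C^4$ in $(x,\theta)$.

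**Remark 1.** In [3], $v_2$ is written with an argument $\eta$, but the proof there applies the bound $v_2(x,\eta^g)$ at other values of $\eta$. We have stated the assumption in the form in which it is used. By Theorem 2, the result holds under either reading.

### 3.2 Asymptotic Properties

In [3], consistency means that a consistent sequence of roots of (2) exists, and normality is asserted for that sequence. We treat roots and constrained minimizers together.

Let $K_r\subset\gamma_0$ be the closed cube with centre $\theta^g$ and half-side $r$. Call $\theta\in K_r$ a *local solution* if each block either solves its own part of (2), or minimizes its own objective within $K_r$ with the other blocks held fixed.

Running Stages 1 and 2 inside $K_r$ always produces a local solution, by compactness. It can be chosen measurably, because a function that is measurable in the data and continuous on a compact Euclidean set has a measurable minimizer (Jennrich (1969) [7], Lemma 2).

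**Theorem 1 (Consistency and Asymptotic Normality).** *Under Assumptions 1–5 there are constants $r,c>0$ for which the following hold.*

*(a) Almost surely, for all large $n$, every local solution $\theta$ is a root of (2) and satisfies $|\theta-\theta^g|\le|Z_n|/c$. Moreover $Z_n\to0$ almost surely, so a strongly consistent sequence of roots exists.*

*(b) Let the estimator $\widehat\theta_n$ be a local solution with probability tending to one. This includes every consistent sequence of roots. Then $\widehat\theta_n\overset{p}{\to}\theta^g$ and*

$$\sqrt n(\widehat\theta_n-\theta^g)=-B^{-1}\sqrt n\,Z_n+o_p(1)\ \overset{d}{\longrightarrow}\ N\big(0,\;B^{-1}\Gamma_0(B^{-1})^\top\big).$$

This contains Theorem 3 of [3] and its bivariate cases, Theorems 1 and 2. In particular, any consistent marginal roots can be completed to a consistent root of (2) by running Stage 2 inside $K_r$. Theorem 4 of [3], on asymptotic positive definiteness, also follows, because the scatter matrix is continuous in $\theta$ and positive definiteness is an open condition.

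### 3.3 Two Complements

The next two results go beyond what is proved in [3].

**Theorem 2 (Redundancy of Assumption 5).** *Theorem 1 holds under Assumptions 1–4.*

**Theorem 3 (Global Minimizers).** *Suppose that Assumptions 1–4 hold and that each minimization defining $\theta^g$ has a unique solution. Then almost surely, for all large $n$, Stages 1 and 2 have minimizers over the full ranges $\mu_j\in\mathbb R$, $\sigma_j^2>0$, $|\rho_{jk}|<1$, and every resulting point is a local solution. Thus Theorem 1 applies to the unrestricted CMDPDE.*

### 3.4 Example: Normal Model Family

In the normal model, each $\theta$-derivative of $f^\beta$ is a polynomial in $x$ times $e^{-\beta q/2}$. It is therefore bounded in $x$, uniformly for $\theta$ near an interior point $\theta^g$. So Assumptions 1–5 hold on a small $\gamma_0$, and $\Gamma_0$ exists, whatever the density $g$. Only the invertibility of $B$ remains to be checked.

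## 4 Concluding Remarks

The higher derivatives in the assumptions enter the proof of Theorem 1 only through the Lipschitz bound (A.1). After that, the argument uses the differentiability of $\psi$ at the single point $\theta^g$ and the fact that each stage is a minimization. It therefore applies to other two-stage minimum divergence estimators with these properties. As in [3], the dimension $p$ is fixed throughout.

## Appendix A: Proofs of the Theorems

### A.1 Proof of Theorem 1

Fix a cube $K_{r_0}\subset\gamma_0$ and write $h=\theta-\theta^g$.

**Step 1: A Lipschitz bound.** We show that, for some $G$-integrable $L$,

$$|\psi(x,\theta)-\psi(x,\theta^g)|\le L(x)|h|,\qquad\theta\in K_{r_0}.\tag{A.1}$$

The second derivatives of $V_j$ are integrable at $\theta^g$ by Assumption 2. By Assumption 3 and the mean value theorem, they are dominated on $K_{r_0}$. In the same way, $v_1(x,\eta^g)$ shows that $\partial_\rho^2V_{jk}(x,\eta^g,\rho)$ is dominated for $|\rho-\rho^g|\le r_0$.

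Next consider $u=\partial_\eta\partial_\rho V_{jk}$. At the endpoints $\rho=\rho^g\pm r_0$, Assumption 4 and (1) bound $|u|$ by a constant plus $(1+\beta)N(x,\rho^g\pm r_0)$. Since $|\partial_\rho^2u|\le v_2$, the function $u$ differs from its linear interpolant in $\rho$ by at most $r_0^2v_2/2$. So $u$ is dominated on $K_{r_0}$.

Moving from $\theta^g$ to $\theta$, first in the correlations and then in the marginal parameters, gives (A.1).

**Step 2: Linearization.** For $0<r\le r_0$, let

$$w_r(x)=\sup_{\theta\in K_r,\ h\ne0}\frac{|\psi(x,\theta)-\psi(x,\theta^g)-J(x)h|}{|h|}.$$

By continuity the supremum may be taken over a countable set, so $w_r$ is measurable. We have $w_r\le L+\|J\|$, and $w_r\to0$ as $r\downarrow0$ by the definition of $J$. Dominated convergence gives $\varepsilon(r):=Ew_r\to0$. Averaging over the sample yields

$$|\Psi_n(\theta)-Z_n-Bh|\le\varepsilon_n(r)|h|,\qquad\theta\in K_r,\tag{A.2}$$

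where $\varepsilon_n(r)=\mathbb P_nw_r+\|\mathbb P_nJ-B\|$. For each fixed $r$, the strong law gives $\varepsilon_n(r)\to\varepsilon(r)$ almost surely.

**Step 3: The inequality.** Each block of $\theta^g$ is an interior minimizer of its population objective. By Assumption 2, it follows that $E\psi(\cdot,\theta^g)=0$, so $Z_n\to0$ almost surely. Split $h=(h_1,h_2)$ according to the two stages. Then

$$B=\begin{pmatrix}B_1&0\\A&B_2\end{pmatrix},$$

where $B_1$ and $B_2$ are block diagonal and consist of the Hessians at those minimizers. They are positive semidefinite, and they are nonsingular because $B$ is. So their eigenvalues are at least some $\lambda>0$.

Choose $\tau\in(0,1]$ with $\tau\|A\|^2\le\lambda^2$, and put $W=\operatorname{diag}(I,\tau I)$ and $c=\tau\lambda/4$. Then $\tau\|A\||h_1||h_2|\le\frac\lambda2(|h_1|^2+\tau|h_2|^2)$, and therefore

$$h^\top WBh\ge\tfrac\lambda2\big(|h_1|^2+\tau|h_2|^2\big)\ge2c|h|^2.\tag{A.3}$$

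Fix $r$ with $\varepsilon(r)<c$, and let $\theta\in K_r$ be a local solution. Every block $b$ satisfies $h_b^\top\Psi_{n,b}(\theta)\le0$. This is trivial if the block solves its equation. If the block is a minimizer, it holds because moving that block towards $\theta_b^g$ stays in the cube and cannot lower its objective. Adding these inequalities with the weights in $W$, and using (A.2) and (A.3), we get

$$0\ \ge\ h^\top W\Psi_n(\theta)\ \ge\ \big(2c-\varepsilon_n(r)\big)|h|^2-|Z_n||h|.\tag{A.4}$$

Almost surely, for all large $n$, we have $\varepsilon_n(r)\le c$ and $|Z_n|<cr$. Then (A.4) gives $|h|\le|Z_n|/c<r$ for every local solution. Such a point is interior to $K_r$, so its minimizing blocks also solve their equations. This proves (a).

**Step 4: The limit law.** By (a), $\widehat\theta_n$ is consistent. Fix $s\in(0,r]$. With probability tending to one, $\widehat\theta_n$ is a root in $K_s$, the bound in (a) holds, and $\varepsilon_n(s)\le\varepsilon(s)+s$. On that event, (A.2) gives

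$$\big|\sqrt n\,Z_n+B\sqrt n(\widehat\theta_n-\theta^g)\big|\le\frac{\varepsilon(s)+s}{c}\,|\sqrt n\,Z_n|.$$

By the central limit theorem, $\sqrt nZ_n\overset{d}{\to}N(0,\Gamma_0)$. Since $\varepsilon(s)+s$ can be made arbitrarily small, the left side is $o_p(1)$. Multiplying by $B^{-1}$ proves (b). $\blacksquare$

### A.2 Proof of Theorem 2

Assumption 5 was used only to obtain (A.1) for the correlation rows. Fix a pair, label it $(1,2)$, and put $F=f_{12}^\beta$. It suffices to dominate the second $\theta$-derivatives of $F$ on some cube about $\theta^g$.

For bounded $x$ this follows from continuity. So let $|x|\ge R$, with $R$ so large that $q$ is comparable to $|x|^2$ uniformly on $K_{r_0}$. Constants below do not depend on $x$. Write

$$F=D\,a(\ell),\qquad D=(\det\Sigma)^{-\beta/2},\quad \ell=\log q,\quad a(t)=\phi(e^t),\quad m=|a|+|a'|.$$

The first and second $\theta$-derivatives of $\ell$ are bounded. Hence the second derivatives of $F$ are bounded by $C(m+|a''|)(\ell)$.

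Choose $\delta>0$ so that multiplying both variances of $\theta^g$ by $e^t$, $|t|\le2\delta$, stays within $K_{r_0}$. Put $\ell_0=\ell(x,\theta^g)$ and $I=[\ell_0-\delta,\ell_0+\delta]$. Choose $r_1\in(0,r_0]$, independent of $x$, so that $\ell(x,\theta)\in I$ on $K_{r_1}$. It remains to bound $m+|a''|$ on $I$ by an integrable function of $x$.

Multiplying both variances by $e^t$ shifts $\ell$ by $-t$ and leaves $\partial_\rho\ell$ unchanged. The corresponding derivative $S=\sigma_1^2\partial_{\sigma_1^2}+\sigma_2^2\partial_{\sigma_2^2}$ satisfies

$$SF=-D(\beta a+a')(\ell),\qquad S\partial_\rho F=-D\,(\partial_\rho\ell)\,a''(\ell)+O\big(m(\ell)\big).\tag{A.5}$$

The first identity gives $m(\ell_0)\le C(|F|+|SF|)(x,\theta^g)$, which is integrable by Assumption 2.

Let $z_i=(x_i-\mu_i)/\sigma_i$ and $y=2z_1z_2/|z|^2\in[-1,1]$. Then $q=|z|^2(1-\rho y)/(1-\rho^2)$, so

$$\partial_\rho^2\ell=\frac1{(1-\rho)^2}+\frac1{(1+\rho)^2}-\frac{y^2}{(1-\rho y)^2}\ \ge\ \frac1{(1+|\rho|)^2}\ \ge\ \frac14.$$

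Therefore $|\partial_\rho\ell(x,\eta^g,\rho)|\ge r_1/4$ at one of the two points $\rho=\rho^g\pm r_1$. Start from that point and multiply both variances by $e^t$, $|t|\le2\delta$. The resulting values of $\ell$ cover $I$. The second identity in (A.5) and Assumption 4 now give

$$|a''|\le C\big(N^*(x)+m\big)\ \text{ on } I,\qquad N^*(x)=N(x,\rho^g-r_1)+N(x,\rho^g+r_1).$$

Thus $m(t)\le m(\ell_0)+C'N^*(x)+C'\big|\int_{\ell_0}^tm\big|$ for $t\in I$. Gronwall's inequality yields

$$\sup_I\,(m+|a''|)\le C''\big(m(\ell_0)+N^*(x)\big),$$

and the right side is integrable. $\blacksquare$

### A.3 Proof of Theorem 3

By Assumption 2, $\nabla_\mu f^{1+\beta}=-\nabla_xf^{1+\beta}$ is Lebesgue integrable. So the radial profile of $f_*^{1+\beta}$ has an integrable derivative on $[1,\infty)$, and hence a limit at infinity. The limit is zero because $f_*$ is a density. Thus $\phi$ is continuous and vanishes at infinity. It is therefore a uniform limit of linear combinations of indicators of intervals $[0,t]$.

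We use the theorem of Ranga Rao (1962) [12]: for a distribution with a Lebesgue density, the empirical measure converges to it almost surely, uniformly over convex Borel sets. Applied to the sets $\{q\le t\}$, it gives

$$\sup_{\mu,\Sigma}|\mathbb P_n\phi(q)-E\phi(q)|\to0\quad\text{almost surely.}\tag{A.6}$$

We work on the event where (A.6) and Theorem 1(a) hold. Put $H=EV$ and $H_n=\mathbb P_nV$. By (1), $H$ is continuous, and $H_n\to H$ uniformly wherever $\det\Sigma$ is bounded away from zero.

The set $\{q\le t\}$ has volume proportional to $(\det\Sigma)^{1/2}$, and $G$ has a density. Hence $E\phi(q)\to0$ uniformly as $\det\Sigma\to0$. For small $\det\Sigma$ and large $n$, both the population and the sample average of the braces in (1) therefore exceed $\kappa/2$. So there is $s>0$ such that, for all large $n$,

$$H_n\ge H(\theta^g)+1\quad\text{whenever }\det\Sigma<s.\tag{A.7}$$

*Stage 1.* Let $\phi$ attain its maximum at $z_0^2$, and note that $\kappa=\int f_*^\beta f_*\le\phi(z_0^2)$. Taking $\mu=-\sigma z_0$ and $\sigma\to\infty$ gives $E\phi(q)\to\phi(z_0^2)$. By (1), the minimum $H(\theta^g)$ is thus negative. On the other hand, $H\to0$ as $|\mu|+\sigma\to\infty$ with $\sigma^2\ge s$.

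By continuity and uniqueness, $H$ exceeds $H(\theta^g)$ by a fixed positive amount at all points with $\sigma^2\ge s$ outside the range allowed by $K_r$. Uniform convergence and (A.7) show that, for large $n$, $H_n>H_n(\theta^g)$ everywhere outside that range. Hence global minimizers exist and are exactly the restricted ones. By Theorem 1(a), they converge to $\theta_j^g$.

*Stage 2.* Since $\widehat\eta_n\to\eta^g$, the condition $\det\Sigma\ge s$ confines $\rho$ to a fixed compact subinterval of $(-1,1)$. On that interval, $H_n(\widehat\eta_n,\cdot)\to H(\eta^g,\cdot)$ uniformly. The uniqueness of $\rho^g$ and (A.7) give $H_n(\widehat\eta_n,\rho)>H_n(\widehat\eta_n,\rho^g)$ whenever $|\rho-\rho^g|>r$ and $n$ is large. Again, global minimizers exist and are exactly the restricted ones. $\blacksquare$

## References

[1] Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and efficient estimation by minimising a density power divergence. *Biometrika* 85, 549–559.

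[2] Basu, A., Shioya, H. and Park, C. (2011). *Statistical Inference: The Minimum Distance Approach*. Chapman and Hall/CRC.

[3] Chakraborty, S., Basu, A. and Ghosh, A. (2024). A componentwise estimation procedure for multivariate location and scatter: robustness, efficiency and scalability. arXiv:2410.21166. (Theorems 1–4 are numbered 3.1–3.4 in the first version.)

[4] Foutz, R. V. (1977). On the unique consistent solution to the likelihood equations. *Journal of the American Statistical Association* 72, 147–148.

[5] Gauss, J. and Nagler, T. (2024). Asymptotics for estimating a diverging number of parameters – with and without sparsity. arXiv:2411.17395.

[6] Jacod, J. and Sørensen, M. (2018). A review of asymptotic theory of estimating functions. *Statistical Inference for Stochastic Processes* 21, 415–434.

[7] Jennrich, R. I. (1969). Asymptotic properties of non-linear least squares estimators. *Annals of Mathematical Statistics* 40, 633–643.

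[8] Kuchibhotla, A. K. (2018). Deterministic inequalities for smooth M-estimators. arXiv:1809.05172.

[9] Loh, P.-L. (2017). Statistical consistency and asymptotic normality for high-dimensional robust M-estimators. *Annals of Statistics* 45, 866–896.

[10] Loh, P.-L. and Wainwright, M. J. (2015). Regularized M-estimators with nonconvexity: statistical and algorithmic theory for local optima. *Journal of Machine Learning Research* 16, 559–616.

[11] Newey, W. K. and McFadden, D. (1994). Large sample estimation and hypothesis testing. *Handbook of Econometrics*, Vol. IV, Chapter 36.

[12] Ranga Rao, R. (1962). Relations between weak and uniform convergence of measures with applications. *Annals of Mathematical Statistics* 33, 659–680.

[13] Rosen, J. B. (1965). Existence and uniqueness of equilibrium points for concave n-person games. *Econometrica* 33, 520–534.

[14] Yuan, K.-H. and Jennrich, R. I. (1998). Asymptotics of estimating equations under natural conditions. *Journal of Multivariate Analysis* 65, 245–260.
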